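# How Well Can the Hiders Hide?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spies who join a network want well-connected contacts and few links of their own. The hiders' game of Polevoy and Michalak models this wish, yet in its most profitable stable network every active hider has the largest degree in the graph. We ask how small the *exposure*, the largest degree of a hider, can be in a pairwise Nash stable network in which some link is formed.

Let there be $n\to\infty$ hiders and $m$ non-players, and let both $n$ and the maximum degree of the original graph be $o(m)$. We prove that the least exposure over all costs of visibility is $(1+o(1))\,m/\sqrt n$. For hiders with a common cost, we characterise when exposure $o(m)$ is attainable, and in all such cases we determine the least exposure up to a factor $1+o(1)$. For the common cost $m+q+1$, with a fixed integer $q\ge2$, the least exposure is asymptotically below $m/q$ if and only if a projective plane of order $q$ exists. Finally, hiders of exposure at most $m/2$ can be narrowed down to $o(m)$ suspects by their degrees, and the constant $1/2$ is best possible. Our networks also show that the existing characterisation of stability under equal costs is incomplete.

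## 1. Introduction

Informants, dissidents and industrial spies need access to well-connected people, while every link of their own draws attention. Adversarial social network analysis studies how such agents evade centrality measures [2, 3]. Polevoy and Michalak [1] turned this into a game among the evaders. In their *hiders' game*, $n$ hiders link to each other and to $m$ passive non-players, and a hider may introduce her non-player neighbours to one another. She gains the degrees of her neighbours and pays a cost for each of her own links.

The analysis in [1] concerns the order structure and the efficiency of the stable networks. We ask whether the hiders end up hidden. A hider who forms no links is invisible, so the question is this: *if the network is infiltrated at all, how small can the largest degree of a hider be in equilibrium?*

The known results suggest that it cannot be small. The most profitable stable network is a clique with some isolated hiders [1, Proposition 5]. For equal costs, [1, Theorem 5] asserts that a non-player linked to one hider is linked to all of them. In a large sparse network, this would force the hiders to have degree $(1-o(1))m$.

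We show that this assertion overlooks a large family of equilibria. A hider may keep an unprofitable contact because the introductions she makes through it raise the degrees of her profitable ones. The hiders can therefore share a small core of profitable contacts and divide the other non-players among themselves, like the lines of a projective plane. Table 1 lists what such a division can achieve. There, $\Delta$ is the maximum degree of the original graph, and the asymptotic statements assume $n\to\infty$ and $n+\Delta=o(m)$.

| Sec. | Contribution | Results |
|---|---|---|
| 2.3 | A stability test, and an equilibrium on the Fano plane | Lemma 1, Example 1 |
| 3.1 | Exposure is at least $(m-n-\Delta)/(\sqrt n+1)$ for any costs | Theorem 1 |
| 3.2 | For equal costs, a criterion for exposure $o(m)$, and the asymptotic optimum when it holds | Theorem 2 |
| 3.2 | The optimum over all costs is $(1+o(1))m/\sqrt n$ | Corollary 1 |
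| 4.1 | For the cost $m+q+1$, the optimum decides whether a projective plane of order $q$ exists | Theorem 3 |
| 4.2 | Exposure $m/2$ is the threshold for blending in with the non-players | Theorem 4 |

*Table 1: The main results.*

The order $m/\sqrt n$ comes from the classical problem of covering all pairs by $n$ sets. The main work lies in making a covering stable and in finding how much exposure stability adds. This addition can dominate. For a cost in the middle of the relevant range, more hiders help only until $n$ is of order $\sqrt m$, and after that they hurt. The longest proof is deferred to Appendix A.

## 2. The Model

**2.1 The hiders' game:** We recall the game of [1]. The nodes are a set $N$ of $n\ge2$ *hiders* and a set $M$ of $m$ *non-players*. The *original graph* $G_0$ has maximum degree $\Delta$, and its edge set $E_0$ lies inside $M$. A strategy of hider $i$ consists of

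- a set $D_i\subseteq M$ of *contacts*, to which she becomes adjacent;
- a set of pairs inside $D_i$, which she *introduces*;
- a set of other hiders, to whom she offers a link.

In the *resulting graph* $G$, two non-players are adjacent if their pair is in $E_0$ or someone introduces it. Two hiders are adjacent if both offer the link. Given her *cost* $\alpha_i\ge0$, hider $i$ has utility
$$u_i=\sum_{v\text{ adjacent to }i}\big(\deg(v)-\alpha_i\big).$$

**2.2 Solution concepts and exposure:** A graph is *Nash stable* if it results from a pure Nash equilibrium. It is *pairwise Nash stable* (PANS) if, in addition, no missing link between two hiders would strictly benefit one of them without hurting the other [7, 8]. In an equilibrium $u_i\ge0$, because a hider can drop all her links.

**Definition 1.** The *exposure* of a resulting graph is $\max_{i\in N}\deg(i)$. The *least exposure* $d^*$ of a game is the minimum exposure of a PANS other than $G_0$, or $\infty$ if there is none.

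Asymptotic notation refers to a sequence of games with $m\to\infty$, in which $n$, $G_0$ and the costs may all vary. Our lower bounds use only Nash stability. In our constructions every added edge inside $M$ has exactly one introducer, so the profiles are minimal, as [1] assumes.

For $v\in M$, let $p_v$ be the number of hiders who contact $v$. Let $h_v$ be the number of other non-players not adjacent to $v$. We call $v$ *a contact* if $p_v\ge1$. The *core* is $K=\bigcap_i D_i$. When all hiders have the same cost $\alpha$, we put
$$\beta=\alpha-m,\qquad \gamma=n+m-1-\alpha,$$
so that $\beta+\gamma=n-1$. The *deficit* of $v$ is then
$$\delta_v=\alpha-\deg(v)=\beta+1-p_v+h_v=(n-p_v)+h_v-\gamma. \tag{1}$$
We write $\delta(S)=\sum_{v\in S}\delta_v$. For a set $F$ of pairs and disjoint node sets $X,Y$, we write $F(X,Y)$ for the number of pairs of $F$ joining $X$ to $Y$.

**2.3 A stability test:** Let $F_i$ be the set of pairs outside $E_0$ that hider $i$ introduces and nobody else does. These edges are what holds her to her contacts.

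**Lemma 1.** *Let all hiders have cost $\alpha$. Consider a profile without offers, in which every $D_i$ is a clique of $G$ and $|D_i|+1<\alpha$. Suppose that for every hider $i$:*

1. *$\delta(S)\le F_i(S,D_i\setminus S)$ for every $S\subseteq D_i$;*
2. *every $v\in M\setminus D_i$ is non-adjacent to at most $\beta-p_v$ nodes of $D_i$.*

*Then $G$ is a PANS.*

*Proof.* A link between hiders $i$ and $j$ would change $u_i$ by $|D_j|+1-\alpha<0$, and neither can create it alone. It remains to consider changes of contacts and introductions.

Fix $i$ and the strategies of the others. Let $p'_v$ count the other hiders who contact $v$. Let $H$ consist of $F_i$ and the non-adjacent pairs of $M$. If $i$ chooses the contact set $X$, she does best by introducing all its pairs, and then she obtains
$$f(X)=\sum_{v\in X}(p'_v-\beta)-H(X,M\setminus X).$$
Her present utility is $f(D_i)$, since $D_i$ is a clique. For $S\subseteq D_i$, condition 1 gives
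$$f(D_i\setminus S)-f(D_i)=\delta(S)-F_i(S,D_i\setminus S)\le0.$$
For $S\subseteq M\setminus D_i$, condition 2 gives
$$f(D_i\cup S)-f(D_i)\le\sum_{v\in S}(p_v-\beta)+H(S,D_i)\le0.$$
Cut functions are submodular, so $f$ is supermodular. Hence every $X$ satisfies $f(X)\le f(X\cup D_i)+f(X\cap D_i)-f(D_i)\le f(D_i)$. ∎

**Example 1 (Seven spies).** Let $n=7$, $m=13$, $E_0=\emptyset$ and $\alpha=16.5$. The non-players are seven points $x_j$, $j\in\mathbb Z_7$, and a core made of three pairs $K_0,K_1,K_3$. Hider $i\in\mathbb Z_7$ contacts the core and the line $\{x_i,x_{i+1},x_{i+3}\}$ of the Fano plane. She introduces her three points to one another. For $a\in\{0,1,3\}$, she also introduces $x_{i+a}$ to both nodes of $K_a$. One hider introduces all pairs inside the core.

Then $M$ is a clique. Core nodes have degree $19$, points have degree $15$, and hiders have degree only $9$. Dropping a point saves a hider $1.5$. The point has two partners in the core, which it shares with no other point of hers. Each partner then costs her $1$ if she keeps it, or $2.5$ if she drops it. So condition 1 holds. Condition 2 holds because $p_v=3\le\beta$ for every point $v$. The graph is therefore a PANS.

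In this example each point is linked to three of the seven hiders, contrary to [1, Theorem 5]. The proof of that theorem starts from the claim that every contact has degree at least $\alpha$. This omits the value of the introductions, which [1, Proposition 2] does take into account. Our proofs do not depend on any result of [1].

## 3. The Least Exposure

We first bound the exposure for arbitrary costs, and then determine it for equal costs.

**3.1 A bound for arbitrary costs:**

**Theorem 1.** *For any original graph and any costs, every Nash stable graph other than $G_0$ has exposure at least*
$$\frac{m-n-\Delta}{\sqrt n+1}.$$

The reason is that hiders who stay hidden must have high costs, and only contacts of very high degree can repay such costs. The next lemma makes this precise. Its first two parts use deviations that also appear in [1].

**Lemma 2.** *Consider a Nash equilibrium with $G\ne G_0$ and exposure $d<m$.*

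*(a) Every $\alpha_i$ is at least $m$, and no two hiders are adjacent.*

*(b) Every contact has degree at least $m-d+1$.*

*(c) There are at least $m-n-\Delta$ contacts.*

*(d) Every $v\in M$ has $\deg(v)\le\Delta+p_vd$.*

*Proof.* (a) Hider $i$ misses some non-player. If she contacts all of $M$ and introduces all pairs, each new contact has degree at least $m$, and no old neighbour loses degree. This is not profitable, so $\alpha_i\ge m$. Every hider has degree at most $d<\alpha_i$, so $i$ would gain by cutting a link to one.

(b) Dropping $v\in D_i$ gains $\alpha_i-\deg(v)$. It lowers the degree of each of her at most $d-1$ other contacts by at most one. Hence $\deg(v)\ge\alpha_i-d+1$.

(c) Since $G\neq G_0$, some hider has a contact. Her utility is nonnegative, so one of her contacts has degree at least $m$. Each neighbour of that node is a hider, a neighbour in $G_0$, or a contact.

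(d) Each hider who contacts $v$ accounts for herself and for at most $d-1$ introduced neighbours. ∎

*Proof of Theorem 1.* Let $d$ be the exposure and $\mu=m-n-\Delta$. We may assume $d<\mu$. By Lemma 2, there are at least $\mu$ contacts, and each has $p_vd\ge\mu-d$. As $\sum_vp_v\le nd$, we get $nd^2\ge\mu(\mu-d)$. Thus $z=d/\mu$ satisfies $nz^2+z\ge1$. This fails for $z<1/(\sqrt n+1)$, because $n+\sqrt n+1<(\sqrt n+1)^2$. ∎

**3.2 Equal costs:** Let all hiders have cost $\alpha$. Proposition 1 below shows that, when $n+\Delta=o(m)$, exposure $o(m)$ requires $m<\alpha<n+m-1$. Equivalently, $\beta,\gamma>0$. In this range, define
$$\Phi=\min_{0<q\le\min\{\beta,\sqrt n\}}\ \max\left\{\frac{n}{\gamma}\cdot\frac mq,\ \ \frac mq+\beta q-n\right\}, \tag{2}$$
where $q$ is real. Our main result is the following.

**Theorem 2.** *Let $n+\Delta=o(m)$, and let all hiders have cost $\alpha$ with $m<\alpha<n+m-1$. The following are equivalent:*

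1. *$d^*=o(m)$;*
2. *$\Phi=o(m)$;*
3. *$\dfrac{\gamma}{n}\min\Big\{\beta,\ \sqrt n,\ \dfrac m\beta\Big\}\to\infty$.*

*When they hold, $d^*=(1+o(1))\,\Phi$.*

To read (2), suppose that each hider contacts the core and $m/q$ further nodes. A node outside the core then needs about $q$ hiders to become adjacent to everyone. There are enough hiders only if $q\le\sqrt n$, and the others stay away from the node only if $q\le\beta$. The first term of the maximum says that the core is large enough to repay each hider's deficits. The second says that it offers enough private introductions to keep her from retreating to it.

The formula has the following explicit consequences.

**Corollary 1.** *Let $n\to\infty$ and $n+\Delta=o(m)$.*

*(a) The minimum of $d^*$ over all cost vectors is $(1+o(1))m/\sqrt n$. The common cost $m+\sqrt n$ attains it asymptotically.*

*(b) For a common cost with $\beta\to\infty$ and $\beta=o(n)$,*
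$$d^*=(1+o(1))\cdot\begin{cases}
m/\beta & \text{if }\beta\le\sqrt n,\\
m/\sqrt n+\beta\sqrt n-n & \text{if }\sqrt n\le\beta\le m/n,\\
\beta m/n & \text{if }\sqrt n\le\beta\le n^2/m,\\
2\sqrt{\beta m}-n & \text{if }\beta\ge\max\{m/n,\ n^2/m\}.
\end{cases}$$

*(c) For a common cost with $\beta/n\to\theta\in(0,1)$, we have $d^*=\Theta(\max\{m/\sqrt n,\sqrt{nm}\})$.*

In part (c), the best number of hiders has order $\sqrt m$, and the exposure then has order $m^{3/4}$.

We prove the theorem through matching lower and upper bounds. The lower bound uses three deviations: adding one contact, contacting everyone, and retreating to the core.

**Lemma 3.** *Under the assumptions of Lemma 2, let all hiders have cost $\alpha$.*

*(a) $\delta_v\ge1$ for every $v\in M\setminus K$.*

*(b) $\sum_{v\in D_i}h_v+\sum_{v\in M\setminus D_i}(p_v-\beta)\le0$ for every hider $i$.*

*(c) $\sum_{v\in M\setminus K}p_v\delta_v\le|K|\,m$.*

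*Proof.* (a) Some hider does not contact $v$. Adding $v$ with no new introductions changes her utility by $1-\delta_v$.

(b) The left-hand side is what $i$ gains by contacting all of $M$ and introducing all pairs.

(c) If $i$ keeps only the core and her introductions inside it, she gains $\delta(D_i\setminus K)-F_i(K,D_i\setminus K)$. This is at most zero. Sum over $i$. The sets $F_i$ are disjoint, and at most $|K|m$ pairs join $K$ to $M\setminus K$. ∎

**Proposition 1.** *Let $n+\Delta=o(m)$, and let the costs be equal. If there is a Nash stable $G\neq G_0$ of exposure $d=o(m)$, then $\beta,\gamma>0$ for large $m$, and $d\ge(1-o(1))\Phi$.*

*Proof.* Put $\tau=\sqrt{d/m}=o(1)$, and define
$$P=\{v\in M:1\le p_v\le\tau n\},\qquad b=\max_i|D_i\cap P|,\qquad\mu=m-d-n-\Delta-\tau m.$$
Then $P\cap K=\emptyset$ and $\mu=(1-o(1))m$. Since $\sum_v p_v\le nd$, at most $d/\tau=\tau m$ contacts lie outside $P$.

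By Lemma 2(b), each contact $v$ is introduced to at least $m-d-n-\Delta$ nodes. All of them lie in the $p_v$ contact sets containing $v$, and at least $\mu$ of them lie in $P$. Hence $|P|\ge\mu$, and every contact has $p_v\ge q_0$, where $q_0=\mu/b$. It follows that
$$q_0\mu\le\sum_{v\in P}p_v\le nb,$$
so $q_0\le\sqrt n$. We have $\beta\ge0$ by Lemma 2(a), and so Lemma 3(b) gives, for any hider $i$,
$$q_0(\mu-d)\le\sum_{v\in M\setminus D_i}p_v\le\beta m.$$
Therefore $q=q_0(\mu-d)/m$ satisfies $0<q\le\min\{\beta,\sqrt n\}$. Moreover, $b=\lambda m/q$, where $\lambda=\mu(\mu-d)/m^2\le 1$ tends to $1$.

Take a hider $i$ with $b$ contacts in $P$. By (1),
$$0\le u_i=-\delta(D_i)\le\gamma|D_i|-(1-\tau)nb.$$
Thus $\gamma>0$ and
$$d\ge(1-\tau)\lambda\cdot\frac n\gamma\cdot\frac mq. \tag{3}$$

Next, Lemma 3(a), Lemma 3(c) and the inequality $\delta_v\ge\beta-p_v$ give
$$|K|m\ge\sum_{v\in P}p_v\delta_v\ge q_0\,\delta(P)\ge q_0(\beta\mu-nb)=q_0\beta\mu-n\mu\ge(\beta q-n)m.$$
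Consequently,
$$d\ge b+|K|\ge\frac{\lambda m}{q}+\max\{0,\beta q-n\}\ge\lambda\Big(\frac mq+\beta q-n\Big). \tag{4}$$
Together, (3) and (4) yield $d\ge(1-\tau)\lambda\Phi$. ∎

For the upper bound, recall that a projective plane of order $q$ has $q^2+q+1$ points and equally many lines. Each line has $q+1$ points, each point is on $q+1$ lines, and any two points are on exactly one line. Such a plane exists for every prime $q$.

**Proposition 2.** *Let $n+\Delta=o(m)$, and let the costs be equal, with $\gamma>0$. Let $q=q(m)\ge2$ be the order of a projective plane, and put*
$$r=q+1,\qquad L=q^2+q+1,\qquad b=\frac{rm}{L},\qquad c_0=\max\Big\{\frac{\beta b}{\gamma},\ \beta q-n\Big\}.$$
*If $r\le\beta$, $L\le n$ and $c_0=o(m)$, then $d^*\le(1+o(1))(b+c_0)$.*

The proof, in Appendix A, enlarges Example 1. Each point becomes a cell of non-players, and $L$ hiders take one line each. An edge colouring of the incidence graph shares the introductions to the core evenly among them. The other $n-L$ hiders contact selected nodes to reduce their deficits, which produces the term $-n$. A random placement keeps the original edges out of the way.

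*Proof of Theorem 2.* By Proposition 1, statement 1 implies statement 2 and $d^*\ge(1-o(1))\Phi$.

Assume statement 2, and let $\hat q$ attain the minimum in (2). Since $\gamma<n$, we have $m/\hat q\le\Phi$, so $\hat q\to\infty$. Let $q$ be the largest prime with $q\le\hat q-1$. By the prime number theorem, $q=(1-o(1))\hat q$. In the notation of Proposition 2, we have $r\le\beta$, $L\le r^2\le n$ and $b\le m/q=(1+o(1))m/\hat q$. Hence
$$b+c_0=\max\Big\{\frac{(n-1)b}{\gamma},\ b+\beta q-n\Big\}\le(1+o(1))\Phi=o(m).$$
Proposition 2 now gives $d^*\le(1+o(1))\Phi$, and with it statement 1.

Finally, as $\gamma<n=o(m)$, statement 2 holds exactly when some $q\le\min\{\beta,\sqrt n\}$ satisfies both $n/\gamma=o(q)$ and $q=o(m/\beta)$. Such a $q$ implies statement 3. Conversely, under statement 3, the geometric mean of $n/\gamma$ and $\min\{\beta,\sqrt n,m/\beta\}$ is such a $q$. ∎

*Proof of Corollary 1.* Statement 3 of Theorem 2 holds in (b) and (c), so it suffices to evaluate $\Phi$.

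In (b), $n/\gamma\to1$, so $\Phi$ is asymptotic to the minimum of $m/q+\max\{0,\beta q-n\}$ over $0<q\le\min\{\beta,\sqrt n\}$. This function is convex, and its unconstrained minimiser is $\max\{n/\beta,\sqrt{m/\beta}\}$. In the four cases, the constrained minimiser is therefore $\beta$, $\sqrt n$, $n/\beta$ and $\sqrt{m/\beta}$, respectively. Substitution gives the stated values.

Part (a) follows from Theorem 1 and the case $\beta=\sqrt n$ of (b).

In (c), the maximum in (2) has order $m/q+nq$. Indeed, $\beta q-n\ge\beta q/2$ for $q\ge2n/\beta$, while $nq=o(m/q)$ for smaller $q$. Over $q\le\sqrt n$, the expression $m/q+nq$ is smallest at $q=\min\{\sqrt n,\sqrt{m/n}\}$. ∎

## 4. Two Cases of Linear Exposure

We now consider two settings in which the exposure is a constant fraction of $m$.

**4.1 Costs just above $m$:** Theorem 2 excludes exposure $o(m)$ when $\beta$ is bounded. The best constant then depends on which projective planes exist.

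**Theorem 3.** *Fix an integer $q\ge2$. Let $n\to\infty$ and $n+\Delta=o(m)$, and let all hiders have cost $m+q+1$. If a projective plane of order $q$ exists, then*
$$\frac{d^*}{m}\to\frac{q+1}{q^2+q+1}<\frac1q.$$
*Otherwise, $\liminf d^*/m\ge1/q$.*

**Example 2.** The costs $m+3$, $m+4$, $m+5$ and $m+6$ give the limits $3/7$, $4/13$, $5/21$ and $6/31$. For the cost $m+7$, the pattern suggests $7/43$. However, there is no plane of order $6$ [12], so the exposure is at least $(1/6-o(1))m$.

The proof shows that, outside the core, the sets of hiders contacting the individual nodes almost form a uniform intersecting family. We then apply the following theorem to a random sample.

**Füredi's theorem [9].** *Let $r\ge3$, and consider a finite family of pairwise intersecting $r$-element sets. Give the sets nonnegative weights, so that the sets containing any one element weigh at most $1$ in total. Then the total weight is at most $r-1$, unless the family is a projective plane of order $r-1$, in which case it is at most $r-1+1/r$.*

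*Proof of Theorem 3.* Here $\beta=r=q+1$. Put $\rho=r/(q^2+q+1)$ if the plane exists, and $\rho=1/q$ otherwise. If the plane exists, Proposition 2 applies with $c_0=O(m/n)$ and gives $d^*\le(\rho+o(1))m$.

For the lower bound, suppose that for some fixed $\eta>0$, infinitely many of the games have an equilibrium with $G\ne G_0$ and exposure $d\le(\rho-2\eta)m$. We restrict attention to these games.

By Lemma 3(b), $\sum_{v\in D_i}h_v\le rm$ for every $i$. By Lemma 2(c), at most $n+\Delta$ non-players are not contacts. Thus
$$\sum_{v\in M}h_v\le nrm+(n+\Delta)m=o(m^2).$$
Since also $|E_0|=o(m^2)$, all but $o(m^2)$ pairs of non-players lie in a common contact set. Moreover, all but $o(m)$ non-players have $h_v\le\eta m$. For these, Lemma 2(d) gives
$$p_vd\ge m-1-\eta m-\Delta>(1-2q\eta)m\ge qd,$$
and hence $p_v\ge r$.

Averaging Lemma 3(b) over the hiders yields
$$\sum_{v\in M}\Big(1-\frac{p_v}{n}\Big)(p_v-r)\le0.$$
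Only $o(m)$ terms are negative, and each is at least $-r$. Every term with $r<p_v<n$ is at least $(n-r-1)/n\ge1/2$. So all but $o(m)$ non-players lie in $K$ or in $W=\{v:p_v=r\}$. As $|K|\le d\le m/2$, we have $|W|\ge m/3$. Every hider $i$ then satisfies
$$|D_i\cap W|\le d-|K|\le(\rho-2\eta)(m-|K|)\le(\rho-\eta)|W|. \tag{5}$$

Let $s$ be a large constant. Draw $v_1,\dots,v_s$ independently and uniformly from $W$, and let $A_j$ be the set of the $r$ hiders contacting $v_j$. With probability $1-o(1)$, these sets pairwise intersect. In that event, let $a$ be the largest number of indices $j$ for which $A_j$ contains one and the same hider. Give each index the weight $1/a$, adding the weights of equal sets. Füredi's theorem gives $s/a\le1/\rho$. So, with probability $1-o(1)$, some hider belongs to at least $\rho s$ of the sets.

On the other hand, condition on $v_j$ and fix $i\in A_j$. By (5), the other $s-1$ sets contain $i$ independently, each with probability at most $\rho-\eta$. For large $s$, Hoeffding's inequality [15] bounds the probability that at least $\rho s-1$ of them do so by $e^{-\eta^2(s-1)/2}$. Hence some hider belongs to at least $\rho s$ sets with probability at most $rs\,e^{-\eta^2(s-1)/2}$. For large $s$ this is below $1/2$, a contradiction. ∎

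**4.2 Blending in:** A hider whose degree is far below everyone else's stands out as well. We now find the exposure at which hiders can start to resemble a constant fraction of the non-players.

**Theorem 4.** *(a) For any original graph and any costs, let $G\ne G_0$ be Nash stable with exposure at most $m/2$. Then at most $2n+\Delta$ nodes have degree at most $m/2$, and all hiders are among them.*

*(b) Let $E_0=\emptyset$, $\sqrt m=o(n)$ and $n=o(m)$, and let all hiders have cost $m+n/2$. For large $m$, there is a PANS of exposure $(1/2+o(1))m$ in which all the hiders and $(1/2-o(1))m$ non-players lie in a single orbit of the automorphism group.*

In part (b), no analysis of the unlabelled graph can tell the hiders from these non-players.

*Proof.* (a) By Lemma 2(b), every contact has degree above $m/2$. By Lemma 2(c), at most $n+\Delta$ non-players are not contacts.

(b) Put $s=\lfloor(m-n)/(2n)\rfloor$ and $c=m-ns$. Then $ns=(1/2-o(1))m$ and $2c\ge\alpha$. Also $s=o(n)$, so $s+1\le\beta$ and $s\le\gamma$ for large $m$.

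Partition $M$ into a core $K$ of size $c$ and sets $B_1,\dots,B_n$ of size $s$. Hider $i$ contacts $K\cup B_i$ and introduces every pair of her contacts that meets $B_i$. Hider $1$ also introduces the pairs inside $K$. The resulting graph consists of the clique $K$, completely joined to $n$ disjoint cliques $B_i\cup\{i\}$ of equal size. This gives the claims about the exposure and the orbit.

We apply Lemma 1. Core nodes have deficit $-\gamma$, and the other non-players have deficit $\alpha-c-s\le c$. If $S\subseteq D_i$ has $a$ nodes in $B_i$ and $k$ nodes in $K$, then $a\le\gamma$, and so
$$\delta(S)\le ac-\gamma k\le a(c-k)\le F_i(S,D_i\setminus S).$$
A non-player $v\notin D_i$ has $p_v=1$ and is non-adjacent to exactly $s\le\beta-1$ nodes of $D_i$. Thus both conditions hold. ∎

## 5. Related Work

**5.1 The hiders' game:** The model, including introductions and their effect on the value of a contact, is due to Polevoy and Michalak [1]. It builds on pairwise stability [7] and its Nash refinement [8]. They measure equilibria by inclusion and by welfare. We know of no earlier study of the least degree that hiders can attain in equilibrium.

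**5.2 Hiding in networks:** Waniek et al. [3] rewire a network to lower the centrality of a chosen node. In [4], they build covert networks whose leaders have low centrality and high influence. Games between an evader and a seeker appear in [5] and in the work of Bloch, Dutta and Dziubiński [6], where some optimal designs have a core and a periphery. In these works a single planner shapes the network. Our networks must withstand the deviations of each hider, and this requirement produces the dependence on $\beta$ and $\gamma$ in (2).

**5.3 Designs and equilibria:** Covering all pairs by a few small sets is a classical problem [11]. The counting step of Theorem 1 and the enlargement of a projective plane are standard there. The extremal role of projective planes among intersecting families comes from Füredi [9]; see also [10]. Albers et al. [13] used affine planes to construct equilibria of a distance-based network creation game. Borgs et al. [14] studied a game on affiliation networks, in which agents also create links among others by bringing them together. Neither game has the hiders' objective.

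## 6. Summary & Policy Recommendations

Many hiders in a much larger sparse network can stably keep their degrees at a vanishing fraction of its size, provided that their costs are suitable.

**6.1 Advice for the hiders:** To minimise exposure, they should share a core, divide the other nodes along the lines of a projective plane, and give every introduction to a single hider. This secrecy has a price. With a common cost and $\gamma>0$, exposure $d$ limits each utility to $\gamma d$, whereas the complete graph yields $\gamma(n+m-1)$. A given cost may also call for a limit on recruitment, by Corollary 1(c).

**6.2 Advice for the seeker:** The test in [1] assumes that the hiders play their most profitable equilibrium, and it looks for a clique with isolated nodes. Our networks do not have this form, although they still contain a large clique. A seeker should also inspect the bottom of the degree ranking. By Theorem 4, the $2n+\Delta$ nodes of lowest degree contain all hiders whenever a stable infiltration has exposure at most $m/2$. Just above this threshold, the structure of the graph may leave about half of the nodes equally suspect.

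## 7. Discussion & Future Work

Our equilibria depend on the hiders dividing the introductions. Suppose that the costs are equal, $d<m$, and every hider introduces all pairs of her contacts. If all contact sets coincide, Lemma 2(c) gives $d\ge m-n-\Delta$. Otherwise, some hider gains by retreating to the core, unless she has a contact with $p_v=1$. In that case Lemma 2(b) and (d) give $d\ge(m-\Delta)/2$. So, when $n+\Delta=o(m)$, fully redundant introductions rule out exposure $o(m)$.

We have treated pairwise Nash stability only. With equal costs and exposure below $m$, any coalition of more than $\beta+1$ hiders gains by jointly contacting everyone. We leave open how much exposure is needed to resist smaller coalitions.

Theorem 2 also leaves open the least exposure for a prescribed vector of unequal costs, for a bounded number of hiders, and for original graphs with hubs of linear degree. For bounded $\beta$, Theorem 3 shows that a complete answer would determine all orders of finite projective planes.

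## Appendix A. Omitted Proofs

*Proof of Proposition 2.* Fix $\varepsilon\in(0,1/100)$. For all large $m$, we construct a PANS of exposure at most $(1+3\varepsilon)(b+c_0)$.

From $L\le r^2$, $L\le n\le m$ and $q\ge2$, we obtain
$$\max\{m/r,\sqrt m\}\le b\le3m/7.$$
Hence $\beta/b\le\beta r/m\le2(c_0+n)/m=o(1)$ and $m/\gamma\le\beta b/\gamma\le c_0=o(m)$. We will repeatedly use the resulting estimates
$$r\le\beta=o(b),\qquad\gamma\to\infty.$$

We describe the construction on an abstract set of $m$ nodes, and identify this set with $M$ in Step 3.

**Step 1: the core and the lines.** The core $K$ is the disjoint union of a set $K'$ of size $\lceil\varepsilon b\rceil$ and a set $K''$ of size $c$. Here $c$ is the least multiple of $r$ with
$$c\ge\frac{c_0}{(1-\varepsilon)^2}+\varepsilon b.$$
Then $|K|\le m/10$. Split $K''$ into equal parts $K_1,\dots,K_r$.

Split the remaining nodes into $L$ *cells* $C_x$, one for each point $x$ of the plane. Each cell has size $g$ or $g-1$, where $g=\lceil(m-|K|)/L\rceil\to\infty$. Identify $L$ of the hiders with the lines. The *block* of line $\ell$ is $B_\ell=\bigcup_{x\in\ell}C_x$, and
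$$b/2\le r(g-1)\le|B_\ell|\le rg\le b+r=(1+o(1))b.$$

**Step 2: the spare hiders.** Call the other $n-L$ hiders *spare*, and let $t=\lfloor\beta\rfloor-r\ge0$. Put
$$\xi=\begin{cases}\min\{1,\ (n-L)/(rt)\}&\text{if }t\ge1,\ r\ge1/\varepsilon\text{ and }n-L\ge\varepsilon rt,\\0&\text{otherwise.}\end{cases}$$
We claim that
$$(1-\xi)rt\le\frac{c_0}{1-\varepsilon}+o(b). \tag{6}$$
Since $L\le r^2$, we have $rt-(n-L)\le r\beta-n\le c_0+\beta$. This proves (6) when $\xi>0$. When $n-L<\varepsilon rt$, it gives $(1-\varepsilon)rt\le c_0+\beta$, which again proves (6). In the remaining cases $t=0$ or $r<1/\varepsilon$, and then $rt\le\beta/\varepsilon=o(b)$.

*Mark* $\lceil\xi|C_x|\rceil$ nodes of each cell. If $\xi=0$, every spare hider $i$ has the block $B_i=\emptyset$. If $\xi>0$, then $\xi\ge\varepsilon$ and $n-L\ge t$. In that case, go through the marked nodes, and put each into the blocks of the next $t$ spare hiders in cyclic order. The total number of insertions is at most
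$$(\xi m+L)t=(1+o(1))\xi tm\le(1+o(1))(n-L)\,m/r.$$
The cyclic order spreads them evenly, so $|B_i|\le(1+o(1))b$ for the spare hiders as well.

Every hider $i$ contacts $D_i=K\cup B_i$ and makes no offers. The exposure is at most
$$|K|+(1+o(1))b\le(1+3\varepsilon)(b+c_0)\le2m/3.$$

Step 4 will make $M$ a clique. By (1), core nodes then have deficit $-\gamma$. Marked nodes have $p_v=\lfloor\beta\rfloor$ and deficit below $2$. The other cell nodes have $p_v=r$ and deficit below $t+2$. Every deficit outside the core lies in $[1,\beta]$. Thus every line satisfies
$$\delta(B_\ell)\le rg\beta\le(1+o(1))\gamma c_0\qquad\text{and}\qquad\delta(B_\ell)\le g\big(2r+(1-\xi)rt\big).$$
By (6) and the choice of $c$, it follows that
$$\delta(B_\ell)\le(1-\varepsilon)\,c\,\min\{\gamma,g\}. \tag{7}$$

**Step 3: placement in the original graph.** The point–line incidence graph is bipartite and $r$-regular. By Kőnig's edge colouring theorem, it has a proper edge colouring with colours $1,\dots,r$. For each line $\ell$, define two sets of pairs:

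- $Q_\ell$ contains, for each $x\in\ell$, all pairs between $C_x$ and $K_j$, where $j$ is the colour of $(x,\ell)$;
- $R_\ell$ contains all pairs of $B_\ell$ whose nodes lie in different cells.

All these sets are pairwise disjoint. In $Q_\ell$, each node of $K''$ lies in $g$ or $g-1$ pairs, and each node of $B_\ell$ lies in $c/r$ pairs.

We claim that the abstract nodes can be identified with $M$ so that:

- **(E1)** each cell node has at most $\varepsilon|K'|$ neighbours of $G_0$ in $K'$;
- **(E2)** for each line $\ell$, each node of $B_\ell$ has at most $\varepsilon|B_\ell|$ neighbours of $G_0$ in $B_\ell$;
- **(E3)** for each line $\ell$, $|Q_\ell\cap E_0|\le\varepsilon cg/2$.

Each of these $O(m^2)$ requirements concerns a set of pairs between disjoint sets $Y$ and $Z$, in which every node of $Y$ lies in at most $w$ pairs. The triple $(Y,Z,w)$ is $(K',\{v\},1)$ for (E1), $(B_\ell\setminus\{v\},\{v\},1)$ for (E2), and $(K'',B_\ell,g)$ for (E3). In each case $|Y|\ge\varepsilon b\ge\varepsilon\sqrt m$ and $|Y\cup Z|\le2m/3$. It suffices that at most $\varepsilon w|Y|/2$ of the pairs fall into $E_0$.

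Choose the identification uniformly at random. Reveal the positions of $Z$, and then those of $Y$ one at a time. Each node of $Y$ is uniform on at least $m/3$ free positions. It therefore adds between $0$ and $w$ pairs of $E_0$, with conditional expectation at most $3w\Delta/m\le\varepsilon w/4$. By Azuma's inequality [15], the requirement fails with probability at most
$$e^{-\varepsilon^2|Y|/32}\le e^{-\varepsilon^3\sqrt m/32}.$$
A union bound proves the claim.

**Step 4: the introductions.** Each line hider $\ell$ introduces $(Q_\ell\cup R_\ell)\setminus E_0$.

Each spare hider $i$ introduces every $v\in B_i$ to two nodes of $K'$. We choose these pairs greedily, so that none lies in $E_0$, none is chosen twice, and $i$ uses each node of $K'$ at most $\lfloor\gamma\rfloor$ times. By (E1), the number of nodes of $K'$ excluded at any choice is at most
$$\varepsilon|K'|+2t+\frac{2|B_i|}{\lfloor\gamma\rfloor}=\varepsilon|K'|+o(b)<|K'|,$$
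so the choice is always possible.

Every pair of $M$ that is still non-adjacent is introduced by exactly one hider who contacts both its nodes. Such a hider exists because any two points lie on a line. Now $M$ is a clique, and every added edge inside $M$ has exactly one introducer.

**Step 5: stability.** We apply Lemma 1. We have $|D_i|+1<\alpha$, since $|D_i|\le 2m/3$. Condition 2 holds because $M$ is a clique and $p_v\le\beta$ outside the core. For condition 1, take $S\subseteq D_i$ and put $T=S\cap B_i$. We must show that
$$\delta(T)\le\gamma|S\cap K|+F_i(S,D_i\setminus S). \tag{8}$$

Suppose that $i$ is spare. Then $\delta(T)\le2|T|$, and she has $2|T|$ greedily chosen pairs from $T$ to $K'$. At most $\gamma|S\cap K|$ of them end in $S\cap K$, and the others are counted by $F_i(S,D_i\setminus S)$. This proves (8).

Now let $i$ be a line $\ell$. Write $B=B_\ell$, $Q=Q_\ell\setminus E_0$ and $R=R_\ell\setminus E_0$. The sets $Q$ and $R$ are disjoint subsets of $F_\ell$. By (E3),
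$$|Q|\ge c(g-1)-\varepsilon cg/2\ge(1-\varepsilon)cg.$$
Give each pair of $Q$ the weight $\omega=\delta(B)/|Q|$. By (7), $\omega\le\min\{1,\gamma/g\}$. For $v\in B$, let $y_v$ be the total weight at $v$, and write $y(X)=\sum_{v\in X}y_v$. Then $y(B)=\delta(B)$ and
$$y_v\le\frac{\omega c}{r}\le\frac{rg\beta}{(1-\varepsilon)cg}\cdot\frac cr\le2\beta.$$

Each pair of $Q$ that meets $T$ either leaves $S$ or ends in $S\cap K$. A pair weighs at most $1$, and the total weight at a core node is at most $\omega g\le\gamma$. Therefore
$$y(T)\le\gamma|S\cap K|+Q(S,D_\ell\setminus S). \tag{9}$$

It remains to bound $\delta(T)-y(T)$. This difference is at most $\beta|T|$. It also equals $y(B\setminus T)-\delta(B\setminus T)$, which is at most $2\beta|B\setminus T|$. Since $r\ge3$, we have $g\le|B|/3+1$. By (E2), each node in the smaller of $T$ and $B\setminus T$ is thus joined by $R$ to at least
$$|B|/2-g-\varepsilon|B|\ge|B|/10\ge2\beta$$
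nodes of the other set. Hence
$$\delta(T)-y(T)\le2\beta\min\{|T|,|B\setminus T|\}\le R(T,B\setminus T). \tag{10}$$

Adding (9) and (10) gives (8). The graph is therefore a PANS. Since $\varepsilon$ was arbitrary, the proposition follows. ∎
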